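# Distribution Preserving Coresets for k-means++

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is handed to a clustering algorithm in place of the data. Approximation preserving coresets ensure that the algorithm keeps its worst-case guarantee. We ask when it keeps its actual behavior on the given input. For $k$-means++ seeding and sensitivity sampling, the answer is $\Theta(k^{3/2})$ samples. In every metric space, the output distributions of $k$-means++ on $m$ samples and on the full input are within total variation distance $O(k^{3/2}/m)$. This rate is tight, and no other choice of sampling distribution and weights works with $o(k^{3/2})$ independent samples. Below the threshold, seeding on the sample can make Lloyd's algorithm lose a factor of nearly 4 on inputs that it otherwise solves almost optimally.

## 1 Introduction

Large clustering instances are often solved on a small weighted sample, called a coreset. In the $k$-means problem we are given a finite multiset $P$ in a metric space $(X,d)$, and we seek $k$ centers $S$ minimizing
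$$\mathrm{cost}(P,S)=\sum_{p\in P}\mathrm{cost}(p,S),\qquad \mathrm{cost}(p,S)=\min_{s\in S}d(p,s)^2 .$$
We write $\mathrm{OPT}$ for the optimal cost and assume $\mathrm{OPT}>0$.

A strong coreset approximates the cost of every $S$. Prabhu, Schwiegelshohn and Shyam [PSS26] showed that less is needed if the coreset only serves as input to an approximation algorithm. Their *approximation preserving coresets* (APCs) turn an $\alpha$-approximation on the sample into an $\alpha\beta$-approximation on $P$. Using sensitivity sampling, they obtain $\beta=1+\varepsilon$ with $\tilde O(k/\varepsilon^3)$ points in Euclidean space, and $\beta=4+\varepsilon$ with $\tilde O(k/\varepsilon^2)$ points in any metric.

Their experiments test a stronger property. They run the same algorithm on $m$ sampled points and on $P$, and find that the two costs are close, with a ratio governed by $m/k$. A worst-case guarantee cannot account for this. The ratio of $k$-means++ is $\Theta(\log k)$ [AV07], but on a particular input it may do much better, and an APC need not retain that advantage. This suggests the following question.

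> How large must a sensitivity sample be before $k$-means++ *behaves on the sample as it does on the input*?

### 1.1 Our Contributions

For a weighted set $Q$, let $\mathrm{KM}(Q)$ be the sequence of $k$ centers chosen by $k$-means++ seeding. The first center is drawn in proportion to weight. Each later center is drawn in proportion to weight times current cost. The algorithm stops early if all costs vanish.

**Definition 1.1.** A random weighted set $\Omega$ is *$\varepsilon$-distribution preserving* for $P$ if $d_{TV}(\mathrm{KM}(\Omega),\mathrm{KM}(P))\le\varepsilon$. The law of $\mathrm{KM}(\Omega)$ includes the randomness of $\Omega$.

Such a coreset preserves the distribution of the seeding cost on $P$. It also preserves the outcome of any later computation on the seeds and $P$, such as Lloyd's algorithm. Storing an output of $\mathrm{KM}(P)$ meets the definition trivially. Our question concerns the unmodified sampler followed by the unmodified algorithm.

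**Theorem 1.2.** *In every metric space, a sensitivity sample of size $O(k^{3/2}/\varepsilon)$ is $\varepsilon$-distribution preserving.*

The bound has no logarithmic factors and does not depend on $|P|$, the dimension or the aspect ratio. The rate $k^{3/2}/m$ is attained on the real line (Theorem 4.3). Moreover, no other importance sampler has a better exponent.

**Theorem 1.3.** *For every $k\ge2$ there is a Euclidean set $P$ of $k^6$ points with the following property. Fix any distribution $\mu$ on $P$ and any weights $w:P\to(0,\infty)$. If $\Omega$ consists of $m$ independent draws from $\mu$, weighted by $w$, then*
$$d_{TV}(\mathrm{KM}(\Omega),\mathrm{KM}(P))\ge 1-O(m/k^{3/2}).$$
*This holds even if the order of the centers is ignored.*

The threshold also matters for the quality of the final clustering.

**Theorem 1.4.** *Let $k\to\infty$ and $\omega(k\log k)\le m\le o(k^{3/2})$. There are planar inputs $P$ such that the following holds for a sensitivity sample $\Omega$ of size $m$ built from an optimal solution.*

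1. *Lloyd's algorithm on $P$, started from $\mathrm{KM}(P)$, ends at cost $(1+o(1))\mathrm{OPT}$ with probability $1-o(1)$.*
2. *Started from $\mathrm{KM}(\Omega)$, it ends at cost $(4-o(1))\mathrm{OPT}$ with probability $1/10-o(1)$.*

**Smaller samples.** Samples of near-linear size still keep exponentially unlikely events unlikely (Theorem 3.5). Hence, when the seeding cost on $P$ concentrates like a sum of $k$ independent terms, sampling changes it by a factor $1\pm\tilde O(k/m)$, up to the usual run-to-run fluctuation. This gives a setting in which $m/k$ is provably the relevant parameter.

**A fixed coreset.** For any fixed bounded statistic of the output, a single sample of size $\tilde O(k^{3/2}/\varepsilon+k/\varepsilon^2)$ preserves its mean up to $\varepsilon$, with constant probability (Theorem 3.7).

**Scope.** We do not cover Lloyd iterations executed on $\Omega$ itself. Section 4.3 shows that no size depending only on $k$ could do so. We leave open whether near-linear size preserves the seeding cost up to a factor $1\pm\varepsilon$ on *every* input.

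### 1.2 Related Work

Sensitivity sampling is due to Langberg and Schulman [LS10] and Feldman and Langberg [FL11]. We use the version analyzed in [BCPSS24, PSS26]. Strong coresets, weak coresets and the notions between them [CK26, PSS26] constrain the costs of solutions. We know of no earlier bound on the output distribution of $k$-means++ run on a coreset.

Several works imitate $k$-means++ by a different algorithm. Bachem et al. [BLHK16] use Markov chains and obtain total variation bounds that depend on the data. Rejection sampling is used in [CLNSS20, SAJ26]. Makarychev, Reddy and Shan [MRS20] reproduce the distribution exactly with several passes over the data, and we borrow their view of $k$-means++ as an exponential race. Work on noisy $k$-means++ [BERS20, GOR23] bounds the worst-case ratio when the sampling probabilities are perturbed. Our Lemma 3.4 shows that running on a sample acts as such a perturbation.

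The closest result in spirit concerns graphs. Durfee, Peebles, Peng and Rao [DPPR17] show that about $n^{3/2}$ edges, sampled by leverage scores, preserve the distribution of a random spanning tree. That distribution has a single normalizing constant, a determinant, whereas $k$-means++ has $k$ adaptively chosen ones. For $k=1$, our bound is the familiar $O(1/m)$ bias of self-normalized importance sampling [APSS17].

### 1.3 Technical Overview

The probability of an output sequence is a product of $k$ ratios, each with a clustering cost in the denominator. Controlling these one at a time by a coreset guarantee requires relative error $1/k$, and hence about $k^3$ samples.

We remove the denominators by recording the waiting times of the exponential race, a device also used for normalized random measures [JLP09]. The average over $\Omega$ then has a closed form. It shows that a point $p$ is chosen at essentially its correct rate times $e^{-h(p)}$, where $h(p)$ is the rate that a sampled copy of $p$ has accumulated so far.

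Sensitivity sampling keeps $h(p)$ of order $k/m$ over the *whole* run, because a cluster cannot stay expensive for long without receiving a center. In the Kullback–Leibler divergence, all terms of order $k^2/m$ cancel exactly, leaving $O(k^3/m^2)$.

For the lower bound, we find an input on which every sampler errs in the same direction: it returns too often to clusters that already have a center. This shifts a count by $\Omega(k^2/m)$, while its natural fluctuation is $O(\sqrt k)$.

### 1.4 Organization of the Paper

Section 2 describes the sampler and the race, and bounds $h$. Section 3 proves the upper bounds. Section 4 proves the lower bounds.

## 2 Sensitivity Sampling and the Exponential Race

Copies of a point count as different elements of $P$.

**Algorithm 1 (sensitivity sampling [BCPSS24, PSS26]).**

1. Take $A=\{a_1,\dots,a_k\}$ with $W:=\mathrm{cost}(P,A)\le\gamma\,\mathrm{OPT}$, where $\gamma\geq 1$ is a constant. Let $C_1,\dots,C_k$ be its clusters and $\Delta_j=\mathrm{cost}(C_j,A)/|C_j|$.
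2. For $p\in C_j$, set
$$\mu(p)=\frac14\left(\frac1{k|C_j|}+\frac{\mathrm{cost}(p,A)}{k\,\mathrm{cost}(C_j,A)}+\frac{\mathrm{cost}(p,A)+\Delta_j}{W}\right).$$
If $\mathrm{cost}(C_j,A)=0$, replace the second term by the first.
3. Draw $q_1,\dots,q_m$ independently from $\mu$. Output them with weights $w(q_l)=1/(m\mu(q_l))$.

We treat $A$ as fixed. The upper bounds extend to a random $A$ by conditioning. For a distribution $\pi$ and a function $g$ on $P$, write $\pi[g]=\sum_p\pi(p)g(p)$.

**The race.** Set $\mathrm{cost}(x,\emptyset)=D$ for all $x$, where $D>0$ is a constant. We take $D=\mathrm{OPT}$ until Section 4. Give each element $q$ of a weighted set an independent threshold $E_q\sim\mathrm{Exp}(1)$. Let $S(t)$ be the centers chosen by time $t$, and let
$$H_t(x)=\int_0^t\mathrm{cost}(x,S(v))\,dv .$$
The element $q$ becomes a center when $w(q)H_t(q)$ reaches $E_q$. By memorylessness, it is chosen at rate $w(q)\,\mathrm{cost}(q,S(t))$. So the first $k$ centers are distributed as in $k$-means++. Deleting elements that have not been chosen by time $t$ leaves the race up to time $t$ unchanged.

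We write $S_i=\{s_1,\dots,s_i\}$ for the first $i$ centers, and
$$h_t(p)=\frac{H_t(p)}{m\mu(p)}.$$
We will use a standard consequence of the time-change theorem for counting processes.

**Fact 2.1.** *The intensity of a counting process, integrated up to any time not later than its $i$-th jump, is stochastically dominated by a sum of $i$ independent $\mathrm{Exp}(1)$ variables.*

Call $K_j=\{p\in C_j:\mathrm{cost}(p,A)\le2\Delta_j\}$ the *core* of $C_j$. By Markov's inequality, $|K_j|\ge|C_j|/2$. Let $\tau_j$ be the first time a center is chosen from $K_j$. For a time $T$ not later than the $k$-th choice, define
$$G=\int_0^T\mathrm{cost}(P,S(t))\,dt,\qquad Z_j=\int_0^{\min(T,\tau_j)}\mathrm{cost}(K_j,S(t))\,dt .$$

**Lemma 2.2.** *In every run of the race, on $P$ or on $\Omega$, every $p\in C_j$ satisfies*
$$h_T(p)\le\frac{32\gamma k}{m}\max\{Z_j,\;G/k\}.$$

*Proof.* We use the inequality $\mathrm{cost}(x,S)\le2\,\mathrm{cost}(y,S)+2d(x,y)^2$, which also holds for $S=\emptyset$. Taking $x=a_j$ and averaging over $y\in K_j$ gives
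$$\mathrm{cost}(a_j,S)\le\frac{4\,\mathrm{cost}(K_j,S)}{|C_j|}+4\Delta_j .$$
After time $\tau_j$ we have $\mathrm{cost}(a_j,S(t))\le2\Delta_j$. Hence $H_T(a_j)\le4Z_j/|C_j|+4\Delta_jT$, and
$$H_T(p)\le2H_T(a_j)+2\,\mathrm{cost}(p,A)\,T\le\frac{8Z_j}{|C_j|}+8\big(\mathrm{cost}(p,A)+\Delta_j\big)T .$$
Since $\mathrm{cost}(P,S(t))\ge\mathrm{OPT}\ge W/\gamma$, we have $T\le\gamma G/W$. Comparing with the definition of $\mu$ gives $H_T(p)\le32\mu(p)\max\{kZ_j,\gamma G\}$. ∎

## 3 Distribution Preserving Coresets for Arbitrary Metrics

Let $\mathbb P$ and $\mathbb Q$ be the laws of $\mathrm{KM}(P)$ and $\mathrm{KM}(\Omega)$. Theorem 1.2 follows from the next theorem and Pinsker's inequality $d_{TV}\le\sqrt{\mathrm{KL}/2}$.

**Theorem 3.1.** *For $m\ge2k$, we have $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=O(\gamma^3k^3/m^2)$.*

The proof has two steps. We first compute the likelihood ratio exactly, and then bound its expected logarithm by moments of $h$.

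**The likelihood ratio.** A *history* up to time $t$ lists the centers $s_1,\dots,s_i\in P$ chosen so far, together with their times. It determines the function $h_t$.

**Lemma 3.2.** *The density of such a history in the race on $P$ is*
$$\rho_P=e^{-m\mu[h_t]}\prod_{l=1}^i\mathrm{cost}(s_l,S_{l-1}).$$
*Its density in the race on $\Omega$, averaged over $\Omega$, is*
$$\rho_\Omega=\mu[e^{-h_t}]^{\,m-i}\prod_{l=1}^i\Big(1-\frac{l-1}m\Big)\mathrm{cost}(s_l,S_{l-1})\,e^{-h_t(s_l)} .$$

*Proof.* The density is the product of the rates of the chosen elements, multiplied by $e^{-I}$, where $I$ is the total rate integrated up to time $t$. On $P$ we have $I=\sum_pH_t(p)=m\mu[h_t]$, which gives the first formula.

On a fixed sample we have $I=\sum_{l\le m}h_t(q_l)$. A chosen sample has cost zero afterwards, so the $i$ centers come from distinct indices. There are $m(m-1)\cdots(m-i+1)$ choices for these indices. Fix one and average over the independent samples. The index assigned to $s_l$ contributes
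$$\mu(s_l)\cdot\frac{\mathrm{cost}(s_l,S_{l-1})}{m\mu(s_l)}\,e^{-h_t(s_l)} .$$
Each of the other $m-i$ indices contributes $\mu[e^{-h_t}]$. ∎

**The cancellation.** The next lemma holds for any distribution $\mu$ of full support, with inverse-probability weights.

**Lemma 3.3.** *Let $m\ge2k$. In the race on $P$, let $h=h_T$, where $T$ is the time of the $k$-th choice. Then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{k^3}{3m^2}+\frac k2\,\mathbb E\,\mu[h^2]+\frac m6\,\mathbb E\,\mu[h^3].$$

*Proof.* Forgetting the times cannot increase the divergence, so it suffices to bound $\mathbb E\ln(\rho_P/\rho_\Omega)$ over complete histories. Since $m\mu[h]=G$, Lemma 3.2 gives
$$\ln\frac{\rho_P}{\rho_\Omega}=-\sum_{i=0}^{k-1}\ln\Big(1-\frac im\Big)+\sum_{i=1}^kh(s_i)-G-(m-k)\ln\mu[e^{-h}].\tag{1}$$

Let $\phi(v)=\ln\mu[e^{-vh}]$, and let $\mu_v$ be the distribution proportional to $e^{-vh}\mu$. For $v\ge0$,
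$$-\phi'''(v)=\mu_v\big[(h-\mu_v[h])^3\big]\le\mu_v[h^3]\le\mu[h^3].$$
The first inequality uses $h\ge0$. The second holds because $h^3$ and $e^{-vh}$ are negatively correlated under $\mu$. Taylor's theorem now gives
$$\ln\mu[e^{-h}]\ge-\frac Gm+\frac12\Big(\mu[h^2]-\frac{G^2}{m^2}\Big)-\frac16\mu[h^3].$$
Substitute this into (1), and use $-\ln(1-x)\le x+x^2$ for $0\le x\le1/2$. We obtain
$$\ln\frac{\rho_P}{\rho_\Omega}\le U_1+U_2+\frac{k^3}{3m^2}+\frac k2\mu[h^2]+\frac m6\mu[h^3],$$
where
$$U_1=\frac{k(k-1)}{2m}-\frac{kG}m+\frac{G^2}{2m},\qquad U_2=\sum_{i=1}^kh(s_i)-\frac m2\mu[h^2].$$
It remains to show that $U_1$ and $U_2$ have mean zero.

Let $\pi_i(p)=\mathrm{cost}(p,S_{i-1})/\mathrm{cost}(P,S_{i-1})$. Let $X_i$ be the $i$-th waiting time multiplied by $\mathrm{cost}(P,S_{i-1})$. Given the past, $X_i\sim\mathrm{Exp}(1)$ and $s_i\sim\pi_i$ are independent. Thus $G=\sum_iX_i$ has $\mathbb EG=k$ and $\mathbb EG^2=k(k+1)$. This gives $\mathbb EU_1=0$.

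Let $h^{(i)}$ be the value of $h_t$ at the $i$-th choice, with $h^{(0)}=0$. Then $h^{(i)}=h^{(i-1)}+X_ig_i$, where $g_i=\pi_i/(m\mu)$. A center has cost zero once it is chosen, so
$$h(s_i)=h^{(i-1)}(s_i)+X_ig_i(s_i).$$
On the other hand,
$$\frac m2\,\mu\big[(h^{(i)})^2-(h^{(i-1)})^2\big]=X_i\,\pi_i[h^{(i-1)}]+\frac{X_i^2}2\,\pi_i[g_i].$$
Given the past, both expressions have mean $\pi_i[h^{(i-1)}]+\pi_i[g_i]$. Summing over $i$ gives $\mathbb EU_2=0$. ∎

**Proof of Theorem 3.1.** In the race on $P$, Fact 2.1 shows that each $Z_j$ is dominated by an $\mathrm{Exp}(1)$ variable. Also, $G/k$ is an average of such variables. By Lemma 2.2, every $p$ satisfies
$$\mathbb E\,h(p)^2=O\big((\gamma k/m)^2\big),\qquad \mathbb E\,h(p)^3=O\big((\gamma k/m)^3\big).$$
Now apply Lemma 3.3. ∎

### 3.1 Samples of Near-Linear Size

Fix $\delta\in(0,1)$, and suppose that
$$\eta:=192\gamma\,\frac km\ln\frac{2k}\delta\le1 .$$
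Consider the race on $\Omega$, averaged over $\Omega$. By Lemma 3.2, given a history with $i<k$ centers, the point $p$ is chosen with intensity
$$\Big(1-\frac im\Big)\frac{\mathrm{cost}(p,S_i)\,e^{-h_t(p)}}{\mu[e^{-h_t}]}.\tag{2}$$
Let $\tau$ be the first time at which $\max_ph_t(p)=\eta$. Let $\mathcal G$ be the event that $k$ centers are chosen before $\tau$.

**Lemma 3.4.** *We have $\Pr[\mathcal G]\ge1-\delta$. If the $i$-th center is chosen before $\tau$, then, given its time and the past, its law is proportional to $\pi_ie^{-g}$ for some function $g:P\to[0,\eta]$.*

*Proof.* The second claim is immediate from (2).

Before $\tau$, the intensity (2) is at least $\mathrm{cost}(p,S_i)/6$, because $m\ge2k$ and $\eta\le1$. Let $T$ be the earlier of $\tau$ and the $k$-th choice. It is finite, since $\sum_pH_t(p)\ge t\cdot\mathrm{OPT}$. By Fact 2.1, $Z_j/6$ is dominated by one $\mathrm{Exp}(1)$ variable, and $G/6$ by a sum of $k$ of them.

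If $\mathcal G$ fails, Lemma 2.2 shows that $G/k$ or some $Z_j$ is at least $6\ln(2k/\delta)$. For each $Z_j$, this has probability at most $\delta/(2k)$. For $G/k$, it has probability at most $\delta/2$, since one of the $k$ summands must reach $\ln(2k/\delta)$. ∎

**Theorem 3.5.** *Every set $\mathcal A$ of outputs satisfies $\mathbb Q(\mathcal A)\le e^{k\eta^2/8}\sqrt{\mathbb P(\mathcal A)}+\delta$.*

*Proof.* We follow the composition argument from differential privacy [DRV10]. Modify the process so that, after time $\tau$, each remaining center $s_i$ is drawn from $\pi_i$. This changes the output with probability at most $\delta$.

Let $\tilde\pi_i$ be the conditional law of $s_i$ in the modified process. It is either the law in Lemma 3.4 or $\pi_i$ itself. Put $Y_i=\ln(\tilde\pi_i(s_i)/\pi_i(s_i))$ and $\Lambda=\exp(\sum_iY_i)$. Successive conditioning gives $\mathbb E[\Lambda^{-1}\mathbf 1_{\mathcal A}]=\mathbb P(\mathcal A)$.

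Conditionally, $Y_i$ lies in an interval of length $\eta$ and satisfies $\mathbb Ee^{-Y_i}=1$. Hoeffding's lemma applied to $-Y_i$ gives $\mathbb EY_i\le\eta^2/8$. Applied to $Y_i$, it then gives $\mathbb Ee^{Y_i}\le e^{\eta^2/4}$. Hence $\mathbb E\Lambda\le e^{k\eta^2/4}$. By Cauchy–Schwarz, the modified process lands in $\mathcal A$ with probability at most $\sqrt{\mathbb P(\mathcal A)\,\mathbb E\Lambda}$. ∎

**Corollary 3.6.** *Suppose there are $V,\sigma>0$ such that, for all $0<t\le1$,*
$$\Pr\big[\mathrm{cost}(P,\mathrm{KM}(P))\notin(1\pm t)V\big]\le2e^{-kt^2/\sigma^2}.$$
*Let $t=\sigma\big(\eta/2+\sqrt{2\ln(2/\delta)/k}\big)$. If $t\le1$, then $\mathrm{cost}(P,\mathrm{KM}(\Omega))\in(1\pm t)V$ with probability at least $1-2\delta$.*

*Proof.* We have $kt^2/(2\sigma^2)\ge k\eta^2/8+\ln(2/\delta)$. Apply Theorem 3.5. ∎

### 3.2 A Fixed Coreset

Once $\Omega$ is fixed, all centers lie in $\Omega$, so closeness in total variation is impossible in general. Each statistic chosen in advance is nevertheless preserved.

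**Theorem 3.7.** *For $m\ge2k$ and every function $f$ from outputs to $[0,1]$,*
$$\mathbb E_\Omega\Big|\,\mathbb E[f(\mathrm{KM}(\Omega))\mid\Omega]-\mathbb Ef(\mathrm{KM}(P))\Big|=O\left(\frac{k^{3/2}}m+\sqrt{\frac{k\ln m}m}\right).$$

*Proof.* Take $\delta=1/m$. We may assume $\eta\le1$, since otherwise the claim is trivial. Let $E_l$ be the threshold of $q_l$. Set $O_l=(q_l,E_l)$ if $E_l\le\eta$, and $O_l=\bot$ otherwise.

Let $f'$ be the value of $f$ on the race among the samples with $O_l\ne\bot$. It is a function of $O_1,\dots,O_m$. On $\mathcal G$, every chosen sample has threshold below $\eta$, so $f'=f$.

Let $b=\Pr[E_l\le\eta]\le\eta$. For a function $g$, put $\bar g(q_l)=\mathbb E[g(O_l)\mid q_l,\,E_l\le\eta]$. Then
$$\mathrm{Var}\big(\mathbb E[g(O_l)\mid q_l]\big)=b^2\,\mathrm{Var}(\bar g)\le b\,\mathrm{Var}(g(O_l)).$$
In other words, the maximal correlation of $q_l$ and $O_l$ is at most $\sqrt b$. By Witsenhausen's theorem [Wit75], the maximal correlation of two vectors formed from independent pairs is the largest maximal correlation of a pair. Hence $\mathrm{Var}(\mathbb E[f'\mid\Omega])\le\eta/4$.

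It follows that $\mathbb E[f\mid\Omega]$ deviates from its mean by at most $\sqrt\eta/2+2\delta$ on average. By Theorem 3.1, that mean is within $O(k^{3/2}/m)$ of $\mathbb Ef(\mathrm{KM}(P))$. ∎

## 4 Lower Bounds

### 4.1 Arbitrary Sampling Distributions

The input for Theorem 1.3 has $k$ *clouds* of $L=k^5$ points each. Point $a$ of cloud $j$ is $(e_j+e_{j,a})/2$, where all these vectors are orthonormal. Squared distances are $1/2$ within a cloud and $1$ between clouds. We take $D=1$, so that the clouds evolve independently in the race.

We may assume $k\le m\le k^{3/2}$. For smaller $m$ the sample cannot supply $k$ centers, and for larger $m$ the claim is vacuous.

Let $N_1$ and $N_2$ count the clouds with at least one and at least two centers. Let $y^*\in(1,2)$ solve $y-e^{-y}=1$, and put $x^*=1-e^{-y^*}$. Let $\ell$ be the tangent at $x^*$ to
$$\Phi(x)=\big(1-\sqrt{1-x}\big)^2 .$$
Since $\Phi''\ge1/2$, we have $\Phi(x)\ge\ell(x)+(x-x^*)^2/4$. Direct integration gives
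$$\int_0^ye^{-v}\big(1-e^{-(y-v)/2}\big)\,dv=\Phi(1-e^{-y}).\tag{3}$$

Our test statistic is $\Psi=N_2-k\,\ell(N_1/k)$. Write $\nu_p=m\mu(p)$, and let $B=\{p:\nu_p>k^{-2}\}$. Note that $|B|\le mk^2$.

**Lemma 4.1.** *For every constant $c>0$, with probability $1-O(m/k^{3/2})$, the output $\mathrm{KM}(P)$ avoids $B$ and has $\Psi\le ck^2/m$.*

*Proof.* Consider the process in which each cloud receives its first center at rate $1$ and later centers at rate $1/2$. Each center is a uniform point of its cloud. Ignoring repeated points turns this process into $k$-means++. The probability that its first $k$ choices include a repetition or a point of $B$ is at most $(k^2+k|B|)/L=O(m/k^2)$.

At time $y$, a cloud has at least one center with probability $1-e^{-y}$. By (3), it has at least two with probability $\Phi(1-e^{-y})$. Its expected number of centers is $(y+1-e^{-y})/2$.

At time $y^*$, therefore, $\Psi$ has mean $0$ and the total number of centers has mean $k$. Both have variance $O(k)$. Each center changes $\Psi$ by $O(1)$, so $\mathbb E|\Psi|=O(\sqrt k)$ after exactly $k$ centers. Markov's inequality completes the proof. ∎

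For the sample, we define an *ideal race*. It discards the samples in $B$, treats the remaining samples as distinct points of their clouds, and does not stop after $k$ centers.

**Lemma 4.2.** *There is a constant $c_0>0$ such that the ideal race on $\mathrm{Poisson}(m)$ samples satisfies $\mathbb E\Psi(t)\ge c_0k^2/m$ for all $t\ge0$.*

*Proof.* Fix a cloud. All sums below run over its points outside $B$. Put $\nu=\sum_p\nu_p$. The ratios $E_l/w(q_l)$ of the cloud's samples form a Poisson process with cumulative intensity
$$\psi(t)=\sum_p\nu_p\big(1-e^{-w(p)t}\big).$$
Let $\xi_1<\xi_2$ be its two smallest points, with value $\infty$ if absent. The cloud has a center at time $t$ exactly when $\xi_1\le t$. From then on, its unchosen samples have $H_t=(\xi_1+t)/2$. So it has two centers exactly when $\xi_2\le(\xi_1+t)/2<\infty$.

Call the probabilities of these two events $x_1$ and $x_2$, and put $y=\psi(t)$. Then $x_1=1-e^{-y}$ and
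$$x_2=\int_0^t\psi'(s)e^{-\psi(s)}\Big(1-e^{-\left(\psi(\frac{s+t}2)-\psi(s)\right)}\Big)ds .$$
If $\nu>0$, then for $s\le t$,
$$\begin{aligned}2\psi\Big(\frac{s+t}2\Big)-\psi(s)-\psi(t)&=\sum_p\nu_p\big(e^{-w(p)s/2}-e^{-w(p)t/2}\big)^2\\&\ge\frac14\sum_p\nu_p\big(e^{-w(p)s}-e^{-w(p)t}\big)^2\ \ge\ \frac{(\psi(t)-\psi(s))^2}{4\nu},\end{aligned}$$
where the last step is Cauchy–Schwarz. Substituting $v=\psi(s)$ and using (3), we get
$$x_2-\ell(x_1)\ge\frac{(x_1-x^*)^2}4+\int_0^ye^{-(y+v)/2}\Big(1-e^{-(y-v)^2/(8\nu)}\Big)dv .$$
If $\nu=0$, the same bound holds without the integral.

The right side is always nonnegative. At least half of the clouds have $\nu\le2m/k$, and for these it is $\Omega(k/m)$:

- If $y\notin[1,2]$, the first term is at least a positive constant.
- If $y\in[1,2]$, the range $v\le1/2$ contributes at least $\frac12e^{-2}(1-e^{-k/(64m)})$.

Summing over the clouds proves the lemma. ∎

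**Proof of Theorem 1.3.** With a Poisson number of samples, the clouds are independent. So each $N_i(t)$ has the form $\sum_{j\le k}\mathbf 1[T_j\le t]$ for independent times $T_j$. Symmetrization and Doob's inequality give
$$\mathbb E\sup_t|N_i(t)-\mathbb EN_i(t)|\le4\sqrt k .$$

Next, couple the sample of size $m$ with one of size $m'\sim\mathrm{Poisson}(m)$, as prefixes of one sequence of pairs $(q_l,E_l)$. In the ideal race, a cloud's contribution to $\Psi(t)$ depends only on its two smallest ratios. At most $2k$ elements of the longer prefix play this role. By exchangeability, the expected number of them missing from the shorter prefix is at most
$$2k\,\mathbb E|m'-m|/m\le2\sqrt k .$$
All other clouds contribute equally to both races at all times.

Combining these bounds with Lemma 4.2, the ideal race on $\Omega$ satisfies $\inf_t\Psi(t)\ge c_0k^2/m-J$, where $J\ge0$ and $\mathbb EJ=O(\sqrt k)$. So with probability $1-O(m/k^{3/2})$, it has $\Psi(t)>c_0k^2/(2m)$ at all times.

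Some point outside $B$ is sampled twice with probability at most $\sum_{p\notin B}\nu_p^2\le m/k^2$. If this does not happen and $\mathrm{KM}(\Omega)$ avoids $B$, then $\mathrm{KM}(\Omega)$ is a state of the ideal race. Hence the event "the output avoids $B$ and has $\Psi\le c_0k^2/(2m)$" has probability $O(m/k^{3/2})$ on $\Omega$. By Lemma 4.1, it has probability $1-O(m/k^{3/2})$ on $P$. ∎

### 4.2 The Rate for Sensitivity Sampling

**Theorem 4.3.** *There are constants $c,C>0$ with the following property. For all $k$ and $m\ge Ck\ln(2k)$, there is an input on the real line for which Algorithm 1, with $A$ optimal, has*
$$d_{TV}(\mathrm{KM}(\Omega),\mathrm{KM}(P))\ge c\min\{1,k^{3/2}/m\}.$$

Call a cluster a *pair* if it has two locations, where the *heavy* one holds twice as many points as the *light* one.

**Lemma 4.4.** *Suppose a pair is a cluster of $A$, centered at its mean, and condition on it receiving $n\ge1$ samples. If one of these is drawn in proportion to weight, it is light with probability at least $\frac13+\frac1{16n}$.*

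*Proof.* Within the cluster, $\mu(p)$ is proportional to $1/|C_j|+\mathrm{cost}(p,A)/\mathrm{cost}(C_j,A)$. The light location has one third of the points and two thirds of the cost. So each sample is light with probability $1/2$, and a heavy sample weighs twice as much as a light one.

If a fraction $F$ of the samples is light, the draw is light with probability $g(F)=F/(2-F)$. We have $g(1/2)=1/3$, $g''\ge1/2$ on $[0,1]$, and $\mathrm{Var}(F)=1/(4n)$. Taylor's theorem gives the claim. ∎

**Proof of Theorem 4.3.** For $j=1,\dots,k$, place two points at $j$ and one at $j+\zeta$. Let $\zeta\to0$ with $k$ and $m$ fixed. In the limit, on any weighted subset that meets every pair, $k$-means++ takes one center from each pair, independently and in proportion to weight.

Let $Y$ count the light centers. On $P$, its limiting law is $\mathrm{Bin}(k,1/3)$. In the sample, every pair receives between $1$ and $2m/k$ points, except with probability $2ke^{-m/(3k)}$. Given these counts, the pairs are independent. By Lemma 4.4, $Y$ then dominates $\mathrm{Bin}(k,\frac13+\frac k{32m})$.

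A threshold test separates these two binomial laws with advantage $\Omega(\min\{1,\sqrt k\cdot k/m\})$. For large $C$, the exceptional probability is less than half of this advantage. It remains to take $\zeta$ small enough. ∎

### 4.3 Consequences for Lloyd's Algorithm

We now make Lloyd's algorithm perform this threshold test.

**Proof of Theorem 1.4.** *The input.* Put $r=k-2$, $o=(3,0)$ and
$$y_0=\Big\lceil r\Big(\frac13+\frac k{32m}\Big)\Big\rceil .$$
Let $z_j=M(\cos\varphi_j,\sin\varphi_j)$, where $\varphi_j=j/k^2$ for $1\le j\le r$. Let $\theta=(y_0-\frac12)M/R$. The input has three parts:

- a *switch*, with $R$ points at each of $(0,0)$, $(2,0)$ and $(3-\theta,0)$;
- for each $j$, a pair with $2R$ points at $o+(2-\zeta)z_j$ and $R$ points at $o+(2+5\zeta)z_j$, whose mean is $o+(2+\zeta)z_j$;
- for each $j$, a single *marker* point at $o+z_j$.

For given $k$ and $m$, we take $M$ large, then $\zeta$ small, and then $R$ large, so that all errors from these limits are $o(1)$.

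The switch and the pairs form $k-1$ widely separated groups. The pairs have negligible diameter, and the markers have negligible cost and sampling probability. The optimal solution gives each pair one center and splits the switch as $\{0\},\{2,3-\theta\}$. Thus $\mathrm{OPT}=(\frac12+o(1))R$, and each pair has $\mu$-mass $(1+o(1))/(2k)$.

*Seeding.* Since $m=\omega(k\log k)$, the following holds with probability $1-o(1)$. Every pair receives between $1$ and $m/k$ samples, and every switch location has sample weight $(1\pm o(1))R$.

On both $P$ and $\Omega$, therefore, seeding takes one center from each pair and two from the switch, with probability $1-o(1)$. The switch seeds are $\{2,3-\theta\}$ with probability
$$\frac13\cdot\frac15+\frac13\cdot\frac1{10}\pm o(1)=\frac1{10}\pm o(1).$$

Let $Y$ count the light seeds. Up to an error $o(1)$, it has law $\mathrm{Bin}(r,\frac13)$ on $P$. By Lemma 4.4, it dominates $\mathrm{Bin}(r,\frac13+\frac k{16m})$ on $\Omega$, up to the same error. Since $k^2/m=\omega(\sqrt k)$, with probability $1-o(1)$ we have $Y<y_0$ on $P$ and $Y\ge y_0$ on $\Omega$.

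*Lloyd's iterations.* If $0$ is a switch seed, the first iteration reaches cost $(1+o(1))\mathrm{OPT}$, and later iterations never increase it.

Suppose instead that the switch seeds are $2$ and $3-\theta$. For $i\ne j$ we have $\|2z_i-z_j\|>M$. So marker $j$ joins its own pair if that pair's seed is heavy, and joins the right switch seed otherwise.

The first update moves the left switch center to $(1,0)$, at distance exactly $1$ from $(2,0)$. It moves the right switch center to distance
$$1-\theta+\frac MR\sum_{j\text{ light}}\cos\varphi_j+O(R^{-2})$$
from $(2,0)$, where the hidden constant does not depend on $R$. The sum lies in $[Y-\frac1{2k},Y]$. So for large $R$, this distance is less than $1$ if $Y<y_0$, and greater than $1$ if $Y\ge y_0$.

- If $Y<y_0$, the points at $(2,0)$ join the right cluster, and the cost drops to $(1+o(1))\mathrm{OPT}$.
- If $Y\ge y_0$, they stay in the left cluster. Each pair's center is now at its mean, up to $O(1/R)$, so all markers join the right switch cluster. The same calculation with all $r\ge y_0$ markers shows that the assignment never changes again. The final cost is $(2+o(1))R=(4-o(1))\mathrm{OPT}$.

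Together with the seeding probabilities, this proves both claims. ∎

**Remark (Lloyd's algorithm on the sample).** Take $k=2$, $P=\{0,2,3-1/m\}$ and $A$ optimal. For large $m$, seeding followed by Lloyd's algorithm on $P$ always finds the optimum.

Now run both on $\Omega$, and let $w_0,w_2$ be the total sample weights at $0$ and $2$. The seeds $\{2,3-1/m\}$ lead to the wrong partition whenever $(w_2-w_0)/(w_2+w_0)>1/m$. By the central limit theorem, this condition holds with probability $1/2-o(1)$ as $m\to\infty$. So the result costs $(4\pm o(1))\mathrm{OPT}$ on $P$ with probability $1/20-o(1)$. No sample size depending only on $k$ can therefore preserve the behavior of Lloyd iterations that are run on $\Omega$.
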